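# On splitting asymmetric Held–Karp solutions into disjoint tours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carr and Vempala study a solution $x$ of the Held–Karp relaxation of the ATSP (Asymmetric Traveling Salesman Problem) through the $k$-arc-connected Eulerian multigraph $kx$. They express the integrality gap in terms of fractional decompositions of this multigraph into tours, that is, connected spanning Eulerian subgraphs. We ask for a partition of its arcs instead. Using the strong thin tree theorem, from a 2026 preprint, we show that every $k$-arc-connected Eulerian digraph can be partitioned into $k/(\log k)^{O(1)}$ tours, however many vertices it has. This is optimal up to the polylogarithmic factor. For $k$ above an absolute constant, that many disjoint tours exist in any digraph carrying a circulation with arc values at most 1 and cut values at least $k$. Such digraphs also contain $\Omega(k)$ disjoint strongly connected spanning subgraphs, so conjectures of Thomassen and of Bang-Jensen and Yeo hold for Eulerian digraphs.

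## 1. Introduction

A *tour* of a directed multigraph is a connected spanning set of arcs in which every vertex has equal indegree and outdegree. Carr and Vempala [3] showed that the integrality gap of the Held–Karp relaxation of the metric ATSP is at most $r$ exactly when $rx$ is a convex combination of tours for every extreme point $x$. To isolate the hardest extreme points, they clear denominators and work with the multigraph $G_k$ having $kx_e$ copies of each arc $e$. This multigraph is Eulerian and $k$-arc-connected, and a gap of $r$ says that $k/r$ tours can be packed in it fractionally.

Much is now known about fractional packing. The gap is at least 2 [4]. It is bounded by a constant [17], and Hajiaghayi and Yun [8] have brought the bound below 12.27.

In this paper we ask how many *disjoint* tours $G_k$ has. For the symmetric problem the answer is classical. A $2k$-edge-connected graph has $k$ disjoint spanning trees [13], and any two of them contain an undirected tour [9]. For the asymmetric problem, a constant gap does not by itself give even two disjoint tours. The only general method we know of is random sampling, as used by Goemans, Harvey, Jain and Singh [7]. It gives $\Omega(k/\log n)$ tours on $n$ vertices, and so says nothing when $n$ is large compared with $k$.

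Weaker questions have a long history for general digraphs. Thomassen [18] conjectured that some constant arc-connectivity forces an in-branching and an out-branching that have the same root and are disjoint. Bang-Jensen and Yeo [2] conjectured that it forces two disjoint strongly connected spanning subgraphs.

Our main result is that every $k$-arc-connected Eulerian digraph splits into $k/(\log k)^{O(1)}$ tours. More generally, for $s,t\ge2$ it splits into $t$ Eulerian parts, each $s$-arc-connected, as soon as

$$k\ \ge\ \gamma\, st\left(\frac{\log st}{\log s}\right)^{\gamma}$$

for an absolute constant $\gamma$. The condition $k\ge st$ is necessary, so the loss is a constant factor whenever $t$ is bounded by a fixed power of $s$. The result also improves the sampling bound to $k/(\log\log n)^{O(1)}$.

As in [3], the proof is a reduction from a directed statement to an undirected one. Here the undirected statement is the strong thin tree theorem [14], on which all our results depend. Completing one thin tree to one tour is the method of Asadpour et al. [1], and Klein, Olver and Yeoh [11] have used [14] to split undirected graphs into two highly connected parts. These ideas suffice to split an Eulerian digraph in two while losing a constant factor of its connectivity (Section 2). Repeating that step yields only $k^c$ tours for some small $c>0$.

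To do better we must complete many thin subgraphs at once, using disjoint sets of arcs. This is an integral multicommodity flow problem, and we solve it with two tools (Section 3). The first makes overlapping flows disjoint, in such a way that the conflict between two flows creates an error only along a spanning tree of our choice. The second supplies a spanning tree and two disjoint sets of spare arcs, *either* of which can correct an error along that tree. Together they split a digraph into polynomially many parts at a constant loss, and $O(\log\log k)$ such rounds prove the theorem (Section 4).

### 1.1. The relaxation and the packing problem

Let $G=(V,E)$ be a digraph with at least two vertices. Parallel arcs are allowed and loops are not. Throughout, $S$ ranges over the nonempty proper subsets of $V$, sets of arcs are identified with their incidence vectors, and $\log$ is to base 2. Spanning trees are taken without regard to direction.

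For $z\in\mathbf R^E$, let $z^+(S)$ and $z^-(S)$ be the total values of $z$ on the arcs leaving and entering $S$. Put

$$d_z(S)=z^+(S)+z^-(S),\qquad \partial z(S)=z^+(S)-z^-(S),\qquad \lambda(z)=\min_S d_z(S).$$

Note that $\partial z(S)=\sum_{v\in S}\partial z(\{v\})$. An inequality between such functions is meant to hold for every $S$.

A set $F\subseteq E$ is *balanced* if $\partial F=0$, in which case $F^+=d_F/2$. Thus a balanced set is a tour iff $\lambda(F)>0$, and it is $s$-arc-connected iff $\lambda(F)\ge2s$.

Let $\nu(G)$ be the largest number of disjoint tours in $G$, and let $k^*(G)$ be the value of the linear program

$$\max\{\,k:\ \partial y=0,\ \ y^+(S)\ge k\ \ \forall S,\ \ 0\le y_e\le1\ \ \forall e\in E\,\}.\tag{1}$$

For $k>0$, the vector $y/k$ satisfies the Held–Karp constraints, with the degree equations relaxed to flow conservation. In the language of [3], $k^*(G)$ is the largest $k$ for which $E/k$ lies in the dominant of this relaxation.

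A union of disjoint tours is feasible for (1), so $\nu(G)\le k^*(G)$. If $E$ is balanced, then $k^*(G)$ is the arc-connectivity of $G$. The integral counterpart of a constant integrality gap would be the following.

**Conjecture 1.** *There is a constant $c>0$ such that $\nu(G)\ge\lfloor c\,k^*(G)\rfloor$ for every digraph $G$.*

We prove this up to a factor polylogarithmic in $k^*(G)$. The conjecture itself remains open.

## 2. From thin subgraphs to balanced subgraphs

We start with the two results that are used repeatedly.

**Theorem 1 (strong thin tree theorem [14]).** *There is a universal constant $C$ such that, for $\ell\ge1$, every loopless $\ell$-edge-connected multigraph on at least two vertices has a spanning tree containing at most a $C/\ell$ fraction of the edges of every cut.*

We fix such a $C\ge1$ and take it to be a power of 2. By clearing denominators, a rational vector $y\ge0$ with $\lambda(y)>0$ has in its support a spanning tree $T$ with $d_T\le(C/\lambda(y))\,d_y$.

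**Lemma 1 (Gale [6]).** *Let $R\subseteq E$, and let $b\in\mathbf Z^V$ satisfy $b(V)=0$ and $b(S)\le R^+(S)$ for all $S$. Then some $F\subseteq R$ has $\partial F=b$.*

Theorem 1 will be applied only through the next lemma.

**Lemma 2.** *Let $m,s\ge1$ be integers, and let $y\in[0,1]^E$ be rational with $\lambda(y)\ge8Cms$. Then the support of $y$ contains disjoint sets $H_1,\dots,H_m$, each a union of $s$ disjoint spanning trees, with*

$$d_{H_i}\le\frac{d_y}{4m}.$$

*Proof.* We choose $ms$ disjoint spanning trees one at a time, each with $d_T\le d_y/(4ms)$, and then put them in groups of $s$.

Suppose fewer than $ms$ have been chosen. Obtain $y'$ from $y$ by setting the values on their arcs to zero. Since $y\le1$, we have $d_{y'}\ge\frac34d_y\ge6Cms$. By Theorem 1, the support of $y'$ contains a spanning tree with $d_T\le d_{y'}/(6ms)\le d_y/(4ms)$. □

This lets us pass from a solution of (1) to a balanced set of arcs.

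**Lemma 3.** *If $k\ge4C$ is an integer and $k^*(G)\ge k$, then there is a balanced $W\subseteq E$ with $\lambda(W)\ge\lfloor k/(4C)\rfloor$.*

*Proof.* Take a rational $y$ feasible for (1) with this $k$, so that $\lambda(y)\ge2k$. Lemma 2 with $m=1$ gives a set $H$ with $\lambda(H)\ge\lfloor k/(4C)\rfloor$ and $d_H\le d_y/4\le E^+$. For $R=E\setminus H$ we have

$$R^+=E^+-H^+\ \ge\ H^-\ \ge\ -\partial H.$$

Lemma 1 gives $F\subseteq R$ with $\partial F=-\partial H$. Take $W=H\cup F$. □

In the same way, two thin sets can be put into different balanced parts.

**Lemma 4.** *Let $W$ be balanced, and let $H_1,H_2\subseteq W$ be disjoint with $d_{H_1}+d_{H_2}\le d_W/2$. Then $W$ has a partition into balanced sets $W_1\supseteq H_1$ and $W_2\supseteq H_2$.*

*Proof.* For $R=W\setminus(H_1\cup H_2)$ we have

$$R^+=d_W/2-H_1^+-H_2^+\ \ge\ H_1^-+H_2^-\ \ge\ -\partial H_1.$$

Lemma 1 gives $F\subseteq R$ with $\partial F=-\partial H_1$. Take $W_1=H_1\cup F$ and $W_2=W\setminus W_1$. □

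**Lemma 5.** *Let $q,s\ge1$ be integers. A balanced set $W$ with $\lambda(W)\ge(16C)^qs$ has a partition into $2^q$ balanced sets, each with $\lambda\ge s$.*

*Proof.* For $q=1$, apply Lemma 2 to $W$ with $m=2$, and then apply Lemma 4. The general case follows by induction on $q$. □

If the parts only have to be strongly connected, a single split already gives a linear bound.

**Theorem 2.** *Let $t\ge1$ be an integer and suppose $k^*(G)\ge128C^2t$. For any root, $G$ contains $t$ out-branchings and $t$ in-branchings, all disjoint. In particular, $G$ contains $t$ disjoint strongly connected spanning subgraphs.*

*Proof.* Lemma 3 gives a balanced set with $\lambda\ge32Ct$, and Lemma 5 splits it into two $t$-arc-connected sets. Edmonds' theorem [5] says that a $t$-arc-connected digraph has $t$ disjoint spanning out-branchings at any root. Apply it to the first set and to the reverse of the second. The union of an out-branching and an in-branching with the same root is strongly connected. □

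Hence the conjectures of Thomassen and of Bang-Jensen and Yeo hold for Eulerian digraphs. The subgraphs in Theorem 2 need not be balanced, and the rest of the paper is concerned with keeping them so.

## 3. Making flows disjoint

Suppose that the sets $H_1,\dots,H_m$ of Lemma 2 lie in a balanced set. Each is thin enough that $m$ times its imbalance can be cancelled by a set $F_i$ of the remaining arcs. The sets $F_i$ may overlap arbitrarily. We would like to give each index $i$ a "$1/m$ share" of $F_i$, with no arc given out twice.

### 3.1. Halving along a tree

The basic step is the familiar splitting of a graph along an Euler tour, after its parities have been corrected in a tree.

**Lemma 6.** *Let $K$ be a set of arcs and $Z$ a spanning tree disjoint from $K$. Then $K$ has a partition into two sets, and each of these sets $K'$ satisfies*

$$\left|\partial K'-\tfrac12\partial K\right|\le\tfrac12d_Z.$$

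*Proof.* Ignore directions. An even number of vertices have odd degree in $K$, so there is $J\subseteq Z$ such that all degrees in $K\cup J$ are even. Orient $K\cup J$ so that indegree equals outdegree at every vertex.

Let $K_1$ consist of the arcs of $K$ that receive their original direction, and let $K_2=K\setminus K_1$. The net flow of the new orientation out of any set $S$ is zero. The arcs of $K$ contribute $\partial K_1(S)-\partial K_2(S)$ to it, and those of $J$ contribute at most $d_Z(S)$ in absolute value. Hence $|\partial K_1-\partial K_2|\le d_Z$. The lemma follows because $\partial K=\partial K_1+\partial K_2$. □

We call this *halving $K$ along $Z$*. The tree is only used to bound the error, and none of its arcs is consumed.

### 3.2. A tournament among the flows

We obtain the shares by halving $\log m$ times, in the spirit of the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [12]. The halvings are arranged so that each arc is contested by at most two indices at a time.

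**Lemma 7.** *Let $m=2^p$ and let $F_1,\dots,F_m\subseteq R\subseteq E$. For $1\le i\le j\le m$, let $Z_{ij}=Z_{ji}$ be a spanning tree disjoint from $R$. Put*

$$\Delta_i=\sum_{j=1}^md_{Z_{ij}}.$$

*Then there are pairwise disjoint sets $Q_i\subseteq F_i$ with*

$$\left|\partial Q_i-\tfrac1m\partial F_i\right|\le\Delta_i\qquad(i=1,\dots,m).$$

*Proof.* For $0\le h\le p$, divide $\{1,\dots,m\}$ into consecutive *blocks* of size $2^h$. We construct sets $F_i=F_i^0\supseteq F_i^1\supseteq\dots\supseteq F_i^p$ with the following properties.

(i) If $i\ne j$ lie in the same block of size $2^h$, then $F_i^h\cap F_j^h=\emptyset$.

(ii) $|\partial F_i^h-2^{-h}\partial F_i|\le\Delta_i$.

Both hold for $h=0$. Suppose that they hold for some $h<p$, and let $I$ and $J$ be the two halves of a block of size $2^{h+1}$. For $i\in I$ and $j\in J$ put

$$K_{ij}=F_i^h\cap F_j^h.$$

For $i\in I\cup J$, let $K_{ii}$ consist of the arcs of $F_i^h$ that lie in no set $F_j^h$ with $j$ in the half not containing $i$. By (i), for $i\in I$ the sets $K_{ii}$ and $K_{ij}$ $(j\in J)$ partition $F_i^h$. The corresponding statement holds for each index in $J$.

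For each $i\in I$ and $j\in J$, halve $K_{ij}$ along $Z_{ij}$, and give one part to $i$ and the other to $j$. For each $i\in I\cup J$, halve $K_{ii}$ along $Z_{ii}$, give one part to $i$, and discard the other. Let $F_i^{h+1}$ be the union of the parts given to $i$.

Two of the new sets with indices in the same half are disjoint because the old ones were. For $i\in I$ and $j\in J$, the new sets could meet only in $K_{ij}$, of which they received different parts. This proves (i) for $h+1$.

Adding the bounds of Lemma 6 over the partition of $F_i^h$ uses each tree $Z_{ij}$ at most once. Therefore $|\partial F_i^{h+1}-\frac12\partial F_i^h|\le\frac12\Delta_i$, and

$$\left|\partial F_i^{h+1}-2^{-h-1}\partial F_i\right|\ \le\ \tfrac12\Delta_i+\tfrac12\left|\partial F_i^h-2^{-h}\partial F_i\right|\ \le\ \Delta_i.$$

This proves (ii) for $h+1$. Finally, take $Q_i=F_i^p$. □

### 3.3. Two reserves for one tree

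The errors of Lemma 7 will be corrected with arcs set aside in advance, as in the absorbing method [16]. Index $i$ needs a private reserve with at least $\Delta_i(S)$ arcs leaving each set $S$.

High connectivity of the reserve is not enough, since a given tree may cross a cut far more often than the reserve does. The tree must be chosen together with the reserves that serve it. This is why Lemma 7 has a separate tree for each pair: no tree has to be served by more than two reserves.

**Lemma 8.** *Let $W$ be balanced with $\lambda(W)\ge(8C)^3$. Then there are a spanning tree $Z\subseteq W$ and a partition of $W$ into balanced sets $W_1,W_2$ such that*

$$W_1^+\ge d_Z\qquad\text{and}\qquad W_2^+\ge d_Z.$$

*Proof.* Apply Lemma 2 three times, with $m=1$ and with $s=(8C)^2$, $8C$ and $1$ in turn. We obtain $W\supseteq X\supseteq Y\supseteq Z$, where $Z$ is a spanning tree and

$$d_X\le d_W/4,\qquad d_Y\le d_X/4,\qquad d_Z\le d_Y/4.$$

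Then $d_{X\setminus Y}=d_X-d_Y\ge d_Y\ge4d_Z$. Also $d_Y+d_{X\setminus Y}=d_X\le d_W/2$. So Lemma 4 partitions $W$ into balanced sets $W_1\supseteq Y$ and $W_2\supseteq X\setminus Y$. For each of them, $W_i^+=d_{W_i}/2\ge2d_Z$. □

## 4. The main reduction

We can now state the main theorem.

**Theorem 3.** *There is an absolute constant $\gamma\ge1$ with the following property. Let $s,t\ge2$ and $k$ be integers with*

$$k^*(G)\ \ge\ k\ \ge\ \gamma\,st\left(\frac{\log st}{\log s}\right)^{\gamma}.$$

*Then $G$ contains $t$ disjoint tours, each of which is $s$-arc-connected. If $E$ is balanced, they can be chosen to partition $E$.*

The proof iterates the next lemma, which we establish immediately afterwards. Put

$$B=128C^2,\qquad a=5\log(16C),$$

and note that $a$ is an integer.

**Lemma 9.** *Let $m\ge2$ be a power of 2 and let $\sigma\ge m^a$ be an integer. A balanced set $W$ with $\lambda(W)\ge Bm\sigma$ has a partition into $m$ balanced sets, each with $\lambda\ge\sigma$.*

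*Proof of Theorem 3.* Let $u=a+\lceil\log s\rceil$ and $w=\lceil\log t\rceil$. Define $u_0=u$ and

$$p_j=\min\{\lfloor u_j/a\rfloor,\ u+w-u_j\},\qquad u_{j+1}=u_j+p_j,$$

stopping at the first index $r$ with $u_r=u+w$. Since $u_j\ge a$, we have $p_j\ge1$ for $j<r$.

We claim that for $0\le j\le r$, a balanced set with $\lambda\ge B^j2^{u_j}$ splits into $2^{u_j-u}$ balanced sets, each with $\lambda\ge2^u$. This is trivial for $j=0$.

To pass from $j$ to $j+1$, apply Lemma 9 with $m=2^{p_j}$ and $\sigma=B^j2^{u_j}$. Its hypotheses hold because $m^a\le2^{u_j}\le\sigma$ and $Bm\sigma=B^{j+1}2^{u_{j+1}}$. Applying the claim for $j$ to each of the $m$ parts completes the induction.

Next we bound $r$. Every step except possibly the last has $p_j=\lfloor u_j/a\rfloor\ge u_j/(2a)$. Since $w\le2\log t$ and $u\ge\log s$, we get

$$\left(1+\frac1{2a}\right)^{r-1}\le\ \frac{u+w}{u}\ \le\ \frac{2\log st}{\log s}.$$

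Put $\gamma_0=\log B/\log(1+\frac1{2a})$. As $2^{u+w}\le2^{a+2}st$, it follows that

$$B^r2^{u_r}\ \le\ B\,2^{\gamma_0+a+2}\,st\left(\frac{\log st}{\log s}\right)^{\gamma_0}.\tag{2}$$

Take $\gamma=8CB\,2^{\gamma_0+a+2}$, which exceeds $\gamma_0$. Lemma 3 gives a balanced $W\subseteq E$ with $\lambda(W)\ge\lfloor k/(4C)\rfloor\ge k/(8C)$. By (2) this is at least $B^r2^{u_r}$. The claim splits $W$ into $2^w\ge t$ balanced sets with $\lambda\ge2^u\ge2s$, and we keep $t$ of them.

If $E$ is balanced, the arcs left over form a balanced set, which we add to the first tour. □

*Proof of Lemma 9.* Write $m=2^p$. Since $Bm\sigma=16C\cdot8Cm\sigma$, Lemma 5 partitions $W$ into balanced sets $M$ and $N$, each with $\lambda\ge8Cm\sigma$. The connectivity of the parts will come from $M$, and the reserves from $N$.

We first build the reserves. We have

$$\lambda(N)\ \ge\ m^a\ =\ (16C)^{5p}\ \ge\ (16C)^{2p}(8C)^3.$$

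So Lemma 5 splits $N$ into $m^2$ balanced sets, each with $\lambda\ge(8C)^3$. Assign a different one of these to each pair $i\le j$, and apply Lemma 8 to it. Call the resulting tree $Z_{ij}=Z_{ji}$. If $i<j$, give one of the two resulting parts to $i$ and the other to $j$. If $i=j$, give either part to $i$.

Let $N_i$ be the union of the $m$ parts given to $i$. The sets $N_1,\dots,N_m$ are disjoint, and

$$N_i^+\ \ge\ \sum_{j=1}^md_{Z_{ij}}\ =\ \Delta_i.\tag{3}$$

Now apply Lemma 2 to $M$. It gives disjoint sets $H_1,\dots,H_m\subseteq M$ with $\lambda(H_i)\ge\sigma$ and $d_{H_i}\le d_M/(4m)$. Let $R=M\setminus(H_1\cup\dots\cup H_m)$. Since $M$ is balanced,

$$R^+\ \ge\ \frac{d_M}2-\sum_{j=1}^md_{H_j}\ \ge\ \frac{d_M}4\ \ge\ m\,d_{H_i}\ \ge\ -m\,\partial H_i$$

for every $i$. By Lemma 1 there are sets $F_i\subseteq R$, not necessarily disjoint, with $\partial F_i=-m\,\partial H_i$.

The trees $Z_{ij}$ lie in $N$, so they are disjoint from $R$. Lemma 7 therefore gives disjoint sets $Q_i\subseteq F_i$ with

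$$|\partial Q_i+\partial H_i|\le\Delta_i.\tag{4}$$

The vector $b_i=-\partial Q_i-\partial H_i$ is integral and sums to zero. By (3) and (4) it satisfies $b_i(S)\le N_i^+(S)$ for all $S$. So Lemma 1 gives $P_i\subseteq N_i$ with $\partial P_i=b_i$.

The sets $H_i\cup Q_i\cup P_i$ are pairwise disjoint and balanced. Each has $\lambda\ge\sigma$ because it contains $H_i$. The unused arcs of $W$ form a balanced set, and we add them to the first part. □

Taking $s=2$ gives the approximate form of Conjecture 1.

**Corollary 1.** *There is an absolute constant $\beta$ such that, for every digraph $G$ and every real $\kappa$ with $4\le\kappa\le k^*(G)$,*

$$\nu(G)\ \ge\ \left\lfloor\frac{\kappa}{(\log\kappa)^\beta}\right\rfloor.$$

*In particular, for $k\ge4$, every $k$-arc-connected Eulerian digraph can be partitioned into at least $k/(2(\log k)^\beta)$ tours.*

*Proof.* Take $\beta=\gamma+\log(8\gamma)$, and let $t$ be the displayed integer. We may assume $t\ge1$. Since $\log\kappa\ge2$ and $\beta\ge2$, we have $4t\le\kappa$. Hence

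$$\gamma\cdot4t\,(\log4t)^\gamma\ \le\ 4\gamma\kappa\,(\log\kappa)^{\gamma-\beta}\ \le\ \kappa/2\ \le\ \lfloor\kappa\rfloor.$$

So Theorem 3 applies with $s=2$ and with $2t$ in place of $t$.

For the last statement, note that the digraph is itself a tour and that $\max\{1,\lfloor z\rfloor\}\ge z/2$. Arcs left over can be added to any one of the tours. □

The decomposition asked for in the introduction follows at once.

**Corollary 2.** *Let $x$ be feasible for the Held–Karp relaxation of the ATSP, and suppose $kx$ is integral for some integer $k\ge4$. Then $kx=T_1+\dots+T_t$, where each $T_i$ is a connected spanning Eulerian multigraph and $t\ge k/(2(\log k)^\beta)$.*

*Proof.* Apply Corollary 1 to $G_k$. □

When $k$ is large compared with the number of vertices, it pays to sample first, as in [7].

**Corollary 3.** *A $k$-arc-connected Eulerian digraph on $n\ge16$ vertices can be partitioned into $\Omega(k/(\log\log n)^\beta)$ tours.*

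*Proof.* Fix a constant $L\ge120$ such that $\kappa\ge(\log\kappa)^\beta$ for all $\kappa\ge L/6$. If $k<L\ln n$, the result follows from Corollary 1, or is trivial when $k<4$.

Otherwise put $q=\lfloor k/(L\ln n)\rfloor$ and $\mu=k/q$, so that $L\ln n\le\mu\le2L\ln n$. Assign the arcs independently and uniformly to $q$ classes. Call a class $F$ *good* if

$$\frac{E^+(S)}{2q}\le F^+(S)\le\frac{3E^+(S)}{2q}\qquad\text{for all }S.$$

An undirected graph has at most $n^{2j}$ cuts of size at most $j$ times the minimum, for every integer $j\ge1$ [10]. Since $E^+=d_E/2$, at most $2n^{2j+2}$ sets $S$ have $jk\le E^+(S)<(j+1)k$. By the Chernoff bound, each of them violates the displayed condition with probability at most $2e^{-j\mu/12}\le2n^{-10j}$. Summing over $j$ shows that a given class is good with probability at least $1/2$. So some assignment has at least $q/2$ good classes.

A good class satisfies $F^-\le3F^+$. By Hoffman's circulation theorem it carries a circulation with all values in $[1/3,1]$, and hence has $k^*\ge\mu/6$. By Corollary 1 and the choice of $L$, it contains $\Omega(\mu/(\log\mu)^\beta)$ disjoint tours. Summing over the good classes gives the stated number, and the leftover arcs are added to one tour. □

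## 5. Remarks

A deterministic polynomial-time form of Theorem 1, allowing multiplicities written in binary, is given in [15]. The other steps in the proofs of Theorems 2 and 3 are linear programs, flows, Euler tours and branching packings. So, with $C$ taken from [15], both theorems yield polynomial-time algorithms when the arcs are listed explicitly. The exponents $\gamma$ and $\beta$ depend on $C$, and we have made no attempt to keep them small.

Our results do not improve the bound on the integrality gap. A partition of $G_k$ into $t$ tours shows that $x$ can be rounded within a factor $k/t$. Conjecture 1 would therefore imply a constant gap, and the examples of [4] show that its constant $c$ is at most $1/2$. Corollary 2 gives a stronger kind of decomposition at the price of a larger factor.

Finally, the polylogarithmic loss has a single source. Lemma 9 needs a reserve for every pair of parts, so it cannot produce linearly many parts in one round. In each of the $O(\log\log k)$ rounds, thin subgraphs are then chosen afresh at a constant loss. Conjecture 1 would follow from a version of Lemmas 7 and 8 in which the reserves for $m$ parts fit inside a balanced set of connectivity $O(m)$.
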